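# On the Limit Invariants of Belief Programs: Computability for Fair Executions over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lakemeyer showed that verifying belief programs is undecidable even for very simple action theories, and they recovered decidability by bounding the horizon. We ask what can be verified about an agent's degrees of belief in the long run. A *limit invariant* is a polynomial in these degrees that tends to zero almost surely. We assume that the domain is finite with rational probabilities, that the agent's model of it is correct, and that execution is *fair*: every choice, and every answer to a numerical belief test, has probability at least some $\varepsilon>0$. Under these assumptions, all limit invariants of any fixed degree can be computed in time polynomial in the explicit finite model. Moreover, a finite set generating the limit invariants of all degrees is computable. No mixing or observability condition is needed. Convergence is exponential at a computable rate and survives small errors in the likelihoods. Verification becomes undecidable if equations are replaced by inequalities, if probability one is replaced by positive probability, or if fairness is dropped.

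## 1 Introduction

Belief programs (Belle and Levesque 2015) control an agent with noisy actuators and sensors by testing its degrees of belief. Liu and Lakemeyer (2022) gave them a modal semantics and a PCTL-like specification language. They proved that verification is undecidable even with context-free successor state axioms, and that it is decidable for step-bounded properties without nested probability operators. Many controllers, however, are meant to run indefinitely. For these, we would like to know what the agent will come to believe.

Consider a coffee robot in a circular corridor with positions $h\in\{0,1,2,3\}$. There are coffee machines at 0 and 2, and we write $\mathit{cfe}$ for $h=0\lor h=2$. The action $\mathit{east}$ adds 1 to $h$ modulo 4. The sensor $\mathit{sencfe}$ fires with probability $0.8$ at a machine and $0.1$ elsewhere. The robot starts with the belief $(0.1,0.3,0.2,0.4)$ and runs the program in Table 1. Its interpreter gets the test in line 2 wrong with a small fixed probability.

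```
1 while true do
2    if B(¬cfe) ≥ 0.9
3       then east
4       else sencfe
5    endIf
6 endWhile
```
*Table 1: A non-terminating belief program.*

We might ask the following questions.

1. **P1**: Does the robot almost surely make up its mind about the coffee, that is, does $B(\mathit{cfe})\,B(\neg\mathit{cfe})$ tend to 0?
2. **P2**: Does it almost surely localize itself, that is, does $1-\sum_i B(h=i)^2$ tend to 0?
3. **P3**: Do its beliefs approach a finite set, and if so, which one?

The robot can reach infinitely many beliefs, and it is never certain of $\mathit{cfe}$ or of $\neg\mathit{cfe}$. Hence these questions concern neither a bounded horizon nor the supports of beliefs. The first two ask whether a polynomial in the degrees of belief tends to zero almost surely. We call such a polynomial a *limit invariant*. The third is a question about all limit invariants together.

In this paper, we compute all limit invariants of a belief program. We assume a finite domain with rational probabilities, an agent whose model is correct, and fair execution. Tests for certainty are evaluated exactly, while numerical tests and choices go each way with probability bounded away from zero. The invariants of any fixed degree are then computable in time polynomial in the explicit finite model, and the whole ideal of invariants is computable too. The class of domains includes those used in the undecidability proofs of Liu and Lakemeyer.

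The difficulty is that long-run beliefs can depend on which beliefs are reachable, and it is undecidable whether a reachable belief satisfies a given linear equation. We show that the algebraic hull of the reachable beliefs carries enough information. We construct a few linear subspaces, intersect them with this hull, and close the result under belief update. This gives exactly the algebraic hull of the long-run beliefs.

Section 2 recalls the background, and Section 3 defines fair executions and limit invariants. Section 4 shows that the neighbouring problems are undecidable. Section 5 proves the main results. Sections 6 and 7 discuss related work and conclude.

## 2 Foundation

### 2.1 Belief Programs

We use the setting of Liu and Lakemeyer (2022), but need only its semantics. There are finitely many nullary fluents, and a *valuation* gives each of them a value. A basic action theory (BAT) describes the effects of actions by successor state axioms (SSAs) and their probabilities by a likelihood axiom. Each action has finitely many possible results. The agent observes the result of a sensing action but not that of a stochastic action. It starts with a finitely supported *prior* on valuations and updates it by Bayes' rule. We write $B(\phi)$ for its degree of belief in a fluent formula $\phi$.

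Programs are built from actions and belief tests by sequence, choice and iteration. A program has a finite *program graph* (Claßen and Lakemeyer 2008), whose vertices are the subprograms that may remain to be executed. We call its edges *moves*. Each move carries an action and a guard, which is a Boolean combination of atomic tests. We also treat termination and failure as guarded moves. They lead to a vertex that idles forever. The guard of failure says that no other guard holds.

We make two standing assumptions.

* **Finite domain.** Finitely many valuations are reachable from the support of the prior, and all likelihoods and prior probabilities are rational.
* **Correct model.** The real BAT is the believed one, and the possible initial valuations are those with positive prior probability.

Finiteness is automatic for context-free and local-effect SSAs, where a fluent can only acquire values from a finite list determined by the program's actions. We relax the second assumption in Section 5.4.

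### 2.2 Known Results

A probabilistic automaton with rational entries assigns an acceptance probability $f(w)$ to each word $w$. The following are undecidable (Paz 1971; Gimbert and Oualhadj 2010): whether $f(w)>1/2$ for some $w$, whether $f(w)=1/2$ for some $w$, and whether $\sup_w f(w)=1$.

The *Zariski closure* $\mathrm{Zcl}(S)$ of $S\subseteq\mathbb C^m$ is the common zero set of the polynomials that vanish on $S$. We use the following theorem of Hrushovski, Ouaknine, Pouly and Worrell (2018).

**Fact 1.** *Given finitely many rational square matrices of the same size, one can compute polynomials defining the Zariski closure of the monoid that they generate.*

## 3 The Proposed Framework

### 3.1 Fair Executions

An atomic test $B(\phi)=1$ is a *certainty test*. All other non-constant atomic tests are *numerical*. The answer to a certainty test depends only on the support of the current belief.

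A *node* is a vertex of the program graph together with this support. If the program has no certainty tests, we omit the support. A move is *available* at a node if its guard holds for the correct answers to the certainty tests and for some assignment of answers to the numerical tests. Let $k_c\ge1$ be the number of moves available at node $c$.

**Definition 1 (finite model).** A *state* is a pair $(c,s)$ of a node and a valuation possible at that node. Let $Q$ be the set of states and $n=|Q|$. A *letter* $e=(c,a,o)$ consists of a node, an available move and an observation, where non-sensing actions have a single dummy observation. It determines the next node $c'$. The matrix $M_e\in\mathbb Q_{\ge0}^{Q\times Q}$ has the entries
$$M_e\big((c,s),(c',s')\big)=\tfrac1{k_c}\Pr(o,s'\mid s,a),$$
and is zero elsewhere. The row vector $\nu$ is the prior, placed at the initial node. The *finite model* consists of $\nu$ and the $M_e$.

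The matrix $\sum_eM_e$ is stochastic. Our complexity bounds refer to the finite model written out explicitly, with numbers in binary. It can be much larger than the BAT and the program.

For a word $w=e_1\cdots e_t$, put $M_w=M_{e_1}\cdots M_{e_t}$. For a non-negative vector or matrix $X$, let $|X|$ be the sum of its entries, and put $[X]=X/|X|$ if $X\neq0$. A *belief* is a distribution on $Q$. Distances are measured in the $\ell_1$-norm $\|\cdot\|$. After a history $w$ of length $t$, the agent's belief is $b_t=[\nu M_w]$. Each $B(\phi)$ is a sum of coordinates of $b_t$.

**Definition 2 (fair policy).** A *policy* $\sigma$ maps each history to a distribution on the available moves. It is *$\varepsilon$-fair* if it always gives every available move probability at least $\varepsilon$. It is *fair* if it is $\varepsilon$-fair for some $\varepsilon>0$.

For example, an interpreter is fair if it flips each numerical test independently with a fixed small probability and then chooses uniformly among the enabled moves. A fair policy may otherwise depend on the history in any way.

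When the initial state is drawn from $\nu$, a history $w$ has probability $\Pr^\sigma(w)=\sigma[w]\,|\nu M_w|$. Here $\sigma[w]$ is the product, over the steps of $w$, of $k_c$ times the probability that $\sigma$ gives to the move taken. An event is almost sure for $\Pr^\sigma$ iff it is almost sure from every possible initial valuation. If $\sigma$ is $\varepsilon$-fair and the current belief is $b$, then
$$\Pr{}^\sigma(\text{the next letters are }w\mid\text{history})\ \ge\ \varepsilon^{|w|}\,|bM_w|.\tag{1}$$

### 3.2 Limit Properties of Programs

**Definition 3 (limit invariant).** A polynomial $p\in\mathbb Q[x_q:q\in Q]$ is a *limit invariant* under $\sigma$ if
$$\Pr{}^\sigma\Big(\lim_{t\to\infty}p(b_t)=0\Big)=1.$$

Polynomials are bounded on beliefs, so the limit invariants form an ideal. We will see that it is the same ideal $I$ for all fair policies. In particular, it depends neither on $\varepsilon$ nor on the probabilities with which the numerical tests succeed.

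## 4 Undecidability

We first explain why the problem is posed in this form. The reductions are short and build on the encoding of probabilistic automata by Liu and Lakemeyer.

**Theorem 1.** *The following problems are undecidable for finite domains with a correct model, context-free SSAs and no sensing. In 1–3, the policy is the uniform one.*

1. *Does $\limsup_t B(\phi)\le1/2$ hold almost surely?*
2. *Does $B(\phi)\to1/2$ hold with positive probability?*
3. *Does $B(\phi)=1/2$ hold at some finite time almost surely?*
4. *Does $B(\phi)\to1$ hold almost surely if choices are uniform but numerical tests are evaluated exactly?*
5. *Does $B(\phi)\to0$ hold almost surely under all policies, fair or not?*

*Proof.* Store the state of a probabilistic automaton in a fluent $h$. A stochastic matrix $P$ is implemented by an action that sets $h$ to an unobserved parameter $y$ with likelihood $P(h,y)$. The SSA is context-free. Let $\mathit{step}$ be the choice among the actions for the automaton's letters, and let $\mathit{reset}$ return to its initial state. If $\mathit{acc}$ says that $h$ is accepting, then $B(\mathit{acc})=f(w)$ after reading $w$.

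For 1 and 3, repeat $(\mathit{step}\mid\mathit{reset})$ forever. Almost surely, every sequence $\mathit{reset}\cdot w$ occurs infinitely often. With $\phi=\mathit{acc}$, property 1 holds iff $f(w)\le1/2$ for all $w$, and property 3 holds iff $f(w)=1/2$ for some $w$.

For 2, use $\mathit{step}^*$. This program almost surely stops after some word, each word has positive probability, and $B(\mathit{acc})$ is constant afterwards. So the property holds iff $f(w)=1/2$ for some $w$.

For 4, repeat $(\mathit{step}\mid\mathit{reset})$ while $B(\mathit{acc})\le1/2$, and then move to a new state $\mathit{done}$. Then $B(h=\mathit{done})\to1$ almost surely iff $f(w)>1/2$ for some $w$.

For 5, we may assume that the initial state is not accepting. Begin in a copy $\mathit{start}$ of it that no letter enters, and add an absorbing state $\mathit{dead}$. A new action $\#$ sends accepting states to $\mathit{start}$ and all others to $\mathit{dead}$. Repeat $(\mathit{step}\mid\#)$ forever. Then $B(h=\mathit{start})$ is $\prod_{i\le j}f(w_i)$ after $w_1\#\cdots w_j\#$, and it is 0 after a letter. Some run keeps it from tending to 0 iff $\sup_wf(w)=1$. ∎

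## 5 The Decidable Case

We first describe the long-run beliefs topologically. We then construct subspaces that meet the orbit of each of them, and use these subspaces to compute the invariants.

### 5.1 Limit Beliefs

We will update several beliefs at once, so let $X$ be any non-zero, non-negative matrix with columns indexed by $Q$. Its *orbit* $\mathrm{Orb}(X)$ is the Euclidean closure of
$$\{[XM_w] : XM_w\neq0\}.$$
A set of normalized matrices is *stable* if it contains $[YM_e]$ whenever it contains $Y$ and $YM_e\ne0$. Orbits are compact and stable. Hence $Y\in\mathrm{Orb}(X)$ implies $\mathrm{Orb}(Y)\subseteq\mathrm{Orb}(X)$.

Call $X$ *recurrent* if $\mathrm{Orb}(Y)=\mathrm{Orb}(X)$ for all $Y\in\mathrm{Orb}(X)$. In that case every element of $\mathrm{Orb}(X)$ is recurrent. By Zorn's lemma, each non-empty compact stable set contains a minimal one, and therefore contains a recurrent element.

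**Definition 4 (limit beliefs).** Put $K=\mathrm{Orb}(\nu)$. The set $L$ of *limit beliefs* consists of the recurrent elements of $K$.

Two beliefs are *equivalent*, written $\alpha\equiv\beta$, if $|\alpha M_w|=|\beta M_w|$ for all $w$. A *component* is a bottom strongly connected component of the graph of $\sum_eM_e$.

**Lemma 1.** *Let $A$ be a non-negative matrix for which the products below are defined, and put $h_A(Y)=|AY|/|Y|$.*

1. *On a non-empty compact stable set, the maximizers of $h_A$ form a compact stable set.*
2. *If $X$ is recurrent, then its non-zero rows are equivalent after normalization.*
3. *If $X$ is recurrent and $AX\ne0$, then $AX$ is recurrent and $\mathrm{Orb}(AX)=\{[AY]:Y\in\mathrm{Orb}(X)\}$.*
4. *A recurrent belief is supported on the union of the components.*

*Proof.* (1) Let $|Y|=1$. Since $\sum_eM_e$ is stochastic,
$$h_A(Y)=\sum_{e:\,YM_e\neq0}|YM_e|\;h_A(YM_e),$$
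and the weights sum to 1. So every successor of a maximizer is a maximizer.

(2) By (1) and recurrence, each $h_A$ is constant on $\mathrm{Orb}(X)$. Let $A$ select a non-zero row $X_i$. Constancy gives $|[X_i]M_w|=|[X]M_w|$ for all $w$.

(3) Here $h_A$ is a positive constant on $\mathrm{Orb}(X)$. On this set, the map $Y\mapsto[AY]$ is therefore continuous, and $YM_w\neq0$ iff $AYM_w\neq0$. So the map sends $\mathrm{Orb}(Y)$ onto $\mathrm{Orb}(AY)$. Since $\mathrm{Orb}(Y)=\mathrm{Orb}(X)$, both claims follow.

(4) Let $b$ be recurrent. The mass of $b(\sum_eM_e)^t$ outside the components tends to 0. This vector is an average of elements of $\mathrm{Orb}(b)$, so by compactness some element of $\mathrm{Orb}(b)$ has no mass outside the components. The same holds throughout its orbit, which contains $b$. ∎

Each belief in $K$ is supported at a single node, so we can start an execution from it. We need two observations about such executions.

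*Tracking.* Let $0<\delta<1$, and suppose that the current belief $b$ satisfies $\|b-z\|\le\delta^2$ for some $z\in K$. Then, under any policy, the belief stays within $2\delta$ of $\mathrm{Orb}(z)$ forever with probability at least $1-\delta$.

To see this, let $w$ be the subsequent history and put $D(w)=\|(b-z)M_w\|/|bM_w|$. For each move $a$, the matrix $k_c\sum_oM_{(c,a,o)}$ is substochastic. Hence $D$ is a non-negative supermartingale. It starts at most at $\delta^2$, so by the maximal inequality it stays below $\delta$ with probability at least $1-\delta$. Whenever $D(w)<\delta$, we have $zM_w\ne0$ and $\|[bM_w]-[zM_w]\|\le2D(w)$.

*Steering.* Let $C\subseteq K$ be compact, and let the open set $U$ meet $\mathrm{Orb}(b)$ for every $b\in C$. Given $\varepsilon$, there are $m$, $\gamma>0$ and a neighbourhood of $C$ from which every $\varepsilon$-fair execution enters $U$ within $m$ steps with probability at least $\gamma$.

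Indeed, each $b\in C$ has a word $w$ with $[bM_w]\in U$. This word also works for all $b'$ near $b$, with $|b'M_w|$ bounded away from 0. Take a finite subcover and apply (1).

**Lemma 2.** *For all $\varepsilon>0$ and $0<\delta<1$ there is a time $T$ with the following property. In every $\varepsilon$-fair execution started in $K$, with probability at least $1-2\delta$ there is a $z\in L$ such that $b_t$ is within $2\delta$ of $\mathrm{Orb}(z)$ for all $t\ge T$.*

*Proof.* Every orbit in $K$ meets $L$. Apply steering to $C=K$ and the open $\delta^2$-neighbourhood $U$ of $L$. For a suitable $T$, the execution enters $U$ by time $T$ with probability at least $1-\delta$. Apply tracking at the first entry. ∎

**Lemma 3.** *Let $\sigma$ be fair and let $g$ be a continuous function of the belief.*

1. *$g(b_t)\to0$ almost surely iff $g$ vanishes on $L$.*
2. *$g(b_t)$ converges almost surely iff $g$ is constant on $\mathrm{Orb}(z)$ for each $z\in L$.*

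*Proof.* Both "if" directions follow from Lemma 2 and uniform continuity by letting $\delta\to0$.

Conversely, let $z\in L$ and let $U_1,U_2$ be open sets meeting $\mathrm{Orb}(z)$. Since $z$ is recurrent, steering applies to $C=\mathrm{Orb}(z)$ and either $U_i$. Choose $\delta<1$ so that both resulting neighbourhoods contain all beliefs within $2\delta$ of $C$.

Since $z\in\mathrm{Orb}(\nu)$, the execution comes within $\delta^2$ of $z$ with positive probability. By tracking, it then has positive probability of staying within $2\delta$ of $C$ forever. On that event it almost surely visits both $U_i$ infinitely often, by the conditional Borel–Cantelli lemma. For 1, take a small neighbourhood of a point where $g\ne0$. For 2, take small neighbourhoods of two points where $g$ has different values. ∎

Thus $I$ is the ideal of rational polynomials vanishing on $L$, whichever fair policy is used. Taking $g$ to be a distance function shows that the closure of $L$ is the smallest closed set that the beliefs approach almost surely.

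### 5.2 Bundles

Each component $C$ has a unique stationary distribution $\pi_C$ for $\sum_eM_e$, and its support is $C$. Group the components according to the equivalence of their stationary distributions. We call the union of one group a *cluster*. All components of a cluster have the same path labels, since $w$ labels a path in $C$ iff $|\pi_CM_w|>0$.

Clusters are computable in polynomial time, because equivalence can be tested against a basis of the span of the vectors $M_w\mathbf 1$ (Tzeng 1992).

Fix a cluster $G$. Write $x\xrightarrow{w}y$ if $M_w(x,y)>0$, and let $x\cdot w$ be the set of such $y$. Two states $x,x'\in G$ are

* *siblings* if $z\xrightarrow{w}x$ and $z\xrightarrow{w}x'$ for some $z\in G$ and some word $w$;
* *mergeable* if $x\xrightarrow{w}z$ and $x'\xrightarrow{w}z$ for some $z$ and $w$.

Both relations are reflexive and symmetric, and they relate only states of the same component. They can be computed, with witnesses of length below $n^2$, by searching the graph of pairs of states. Along two paths with the same label, being siblings propagates forwards and being mergeable propagates backwards. Two sets are *mergeable* if a state of one is mergeable with a state of the other.

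**Lemma 4.** *One can compute in polynomial time a word $u$ that labels a closed path in $G$ and has the following property. For $x,x'\in G$, non-empty sets $x\cdot u$ and $x'\cdot u$ are equal whenever*

1. *$x$ and $x'$ are siblings, or*
2. *$x\cdot u$ and $x'\cdot u$ are mergeable.*

*Proof.* Consider two properties of a word $s$, each required of all paths $x\xrightarrow{s}y$ and $x'\xrightarrow{s}y'$ in $G$:

* (S) if $x,x'$ are siblings, then $x\xrightarrow{s}y'$;
* (M) if $y,y'$ are mergeable, then $x\xrightarrow{s}y'$.

By the propagation rules, each property passes from $s$ to every word that contains $s$ as a factor.

Say that $x$ *dominates* on $s$ if $x'\cdot s\subseteq x\cdot s$ for all siblings $x'$ of $x$. For each component $C\subseteq G$, we first find a state $x_C\in C$ and a word $s_C$ such that $x_C$ dominates on $s_C$ and $x_C\cdot s_C\ne\emptyset$. Start with any $x\in C$ and the empty word $s$. If a sibling $x'$, witnessed by $z$ and $w$, violates domination, replace $(x,s)$ by $(z,ws)$. The set $x\cdot s$ grows strictly, so there are at most $n$ replacements.

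Next, start again with the empty word $s$ and process each $z\in G$ once. If $z\cdot s=\emptyset$, do nothing. Otherwise let $C$ be the component of $z$, choose $v$ of length below $n$ with $x_C\in z\cdot sv$, and replace $s$ by $svs_C$. For any sibling $z'$ of $z$, all states in $z'\cdot sv$ are siblings of $x_C$. Hence
$$z'\cdot svs_C\ \subseteq\ x_C\cdot s_C\ \subseteq\ z\cdot svs_C .$$
So $z$ dominates on the new word, and this word labels a path from $z$. Both domination and an empty image persist when letters are appended. The final word $s_S$ therefore has (S) and labels a path in $G$.

The same construction on the reversed graph gives a word $s_M$ with (M) that labels a path in $G$. Both words label paths in every component of $G$. Hence there are $v,v'$ of length below $n$ such that $u=s_Mvs_Sv'$ labels a closed path. Its length is $O(n^4)$.

Case 1 follows from (S) and symmetry. For case 2, put $s'=vs_Sv'$ and consider paths
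$$x\xrightarrow{s_M}m\xrightarrow{s'}y,\qquad x'\xrightarrow{s_M}m'\xrightarrow{s'}y',\qquad x'\xrightarrow{s_M}m''\xrightarrow{s'}y'',$$
where $y,y'$ are mergeable and $y''\in x'\cdot u$ is arbitrary. The states $m,m'$ are mergeable, so $x\xrightarrow{s_M}m'$ by (M). The states $m',m''$ are siblings, so $m'\xrightarrow{s'}y''$ by (S). Thus $x'\cdot u\subseteq x\cdot u$, and symmetry gives equality. ∎

Fix such a word $u$ for each cluster $G$. A *block* is a non-empty set $x\cdot u$ with $x\in G$. A *family* is a non-empty set of pairwise siblings. Every block is a family, and distinct blocks are not mergeable, so they are disjoint.

By Lemma 4, the image of a family under $u$ is empty or a block. In the latter case, each state of the family has either empty image or the whole block as its image. So $D\mapsto D\cdot u$ is a partial map on blocks. It is injective, because distinct blocks are not mergeable. Consequently, each block either lies on a cycle of this map or is eventually mapped to the empty set. Every component of $G$ contains a cyclic block, since every power of $u$ labels a path in it.

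Let $D$ lie on a cycle of length $\ell$. The restriction of $M_u^\ell$ to $D\times D$ is non-zero, and each of its rows is zero or strictly positive. Apply Perron's theorem to the principal submatrix indexed by the non-zero rows. It shows that the restriction has a simple dominant eigenvalue $\rho_D^\ell$, with $\rho_D>0$, whose normalized left eigenvector $\alpha_D$ has support $D$. It also shows that the normalized iterates of any vector with support $D$ converge to $\alpha_D$. We call $\alpha_D$ a *pure belief*.

In summary, if $\xi\ge0$ is supported on a family and $\xi M_u^k\ne0$ for all $k$, then $D=\mathrm{supp}(\xi M_u)$ is a cyclic block and
$$\big[\xi M_u^{1+k\cdot n!}\big]\to\alpha_D\qquad(k\to\infty).\tag{2}$$

**Definition 5 (bundle).** A *bundle* is a matrix whose rows list one $\equiv$-class of the pure beliefs of a cluster. We write $\mathrm{row}(A)$ for the row space of a matrix $A$.

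There are at most $n$ bundles, and they are computable in polynomial time. Indeed, $\rho_D$ is an eigenvalue of the rational matrix $M_u$, with eigenvector $\sum_{j<\ell}\rho_D^{-j}\alpha_DM_u^j$. So it has degree at most $n$, and $\alpha_D$ is obtained by linear algebra over $\mathbb Q(\rho_D)$. Equivalent pure beliefs have the same $\rho_D$, since $|\alpha_DM_u^{n!}|=\rho_D^{n!}$. We can therefore compare these roots first and then test equivalence within one number field. Each bundle has its entries in a single field of degree at most $n$.

**Lemma 5.** *Every bundle is recurrent. The orbit of every recurrent belief meets $\mathrm{row}(A)$ for some bundle $A$.*

*Proof.* Call a non-zero, non-negative matrix *coherent* if its non-zero rows are equivalent after normalization and are each supported on a family in one common cluster. An update multiplies the masses of all these rows by the same factor. Families have families or the empty set as images, and supports can only shrink in a limit. So coherence and the relative row masses are preserved throughout the orbit. If the supports of the rows are pairwise non-mergeable, this is preserved as well.

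*Claim.* Let $X$ be coherent, let row $i$ be non-zero, and let $D$ be a cyclic block in the component of that row. Then $\mathrm{Orb}(X)$ contains a matrix whose non-zero rows are all multiples of pure beliefs equivalent to $\alpha_D$.

To prove it, choose $x$ with $x\cdot u=D$ and a word $v$ leading to $x$ from the support of row $i$. Row $i$ of $XM_v$ is supported on a family containing $x$, so its image under $u$ is $D$. This row survives all powers of $u$. By equivalence, so does every other non-zero row. Apply (2) to each of them. Row $i$ tends to a multiple of $\alpha_D$, and the limit matrix is coherent. This proves the claim.

Now let $A$ be a bundle with first row $\alpha_D$, and let $Y\in\mathrm{Orb}(A)$. Then $Y$ is coherent, its rows have equal mass and non-mergeable supports, and its first row lies in the component of $D$. The claim gives a matrix in $\mathrm{Orb}(Y)$ whose normalized rows are rows of $A$. They are distinct because their supports are not mergeable. Hence, for some permutation matrix $\Pi$,
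$$[\Pi A]\in\mathrm{Orb}(Y)\subseteq\mathrm{Orb}(A).$$
Permuting rows gives $[\Pi^{j+1}A]\in\mathrm{Orb}(\Pi^jA)$ for all $j$. Since $\Pi$ has finite order, $[A]\in\mathrm{Orb}(\Pi A)\subseteq\mathrm{Orb}(Y)$. Thus $A$ is recurrent.

Finally, let $b$ be a recurrent belief, and choose a recurrent $X\in\mathrm{Orb}(\mathrm{diag}\,b)$. By Lemma 1(4), each non-zero row of $X$ is supported within a set $x\cdot w$ with $x$ in a component. So it is supported on a family. By Lemma 1(2), the normalized rows are equivalent.

Equivalent beliefs on components $C$ and $C'$ remain equivalent when multiplied by $\frac1t\sum_{j<t}(\sum_eM_e)^j$. Letting $t\to\infty$ gives $\pi_C\equiv\pi_{C'}$. Hence all rows lie in one cluster and $X$ is coherent. By the claim, $\mathrm{Orb}(\mathrm{diag}\,b)$ contains a matrix whose rows lie in $\mathrm{row}(A)$ for one bundle $A$. The sum of its rows lies in $\mathrm{Orb}(b)\cap\mathrm{row}(A)$. ∎

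The next lemma lets us replace the reachable beliefs by their hull. The algorithm does not need to compute the matrix $E$.

**Lemma 6.** *For every bundle $A$ there is a non-negative $n\times n$ matrix $E$ such that $AE=A$ and, for all $b\in K$, either $bE=0$ or $[bE]\in L$.*

*Proof.* Let $\mathrm{Id}$ be the identity matrix. The maximum of $h_A$ on $\mathrm{Orb}(\mathrm{Id})$ is positive. By Lemma 1(1), it is attained at a recurrent $X$. Since $AX\ne0$ and $X$ is a limit of matrices $[M_w]$, we have $[AX]\in\mathrm{Orb}(A)$. As $A$ is recurrent, $[A]\in\mathrm{Orb}(AX)$.

By Lemma 1(3), $[A]=[AY]$ for some $Y\in\mathrm{Orb}(X)$. Let $E$ be the multiple of $Y$ with $AE=A$. It is recurrent, and $[E]\in\mathrm{Orb}(\mathrm{Id})$. If $b\in K$ and $bE\ne0$, then $[bE]\in\mathrm{Orb}(b)\subseteq K$, and $bE$ is recurrent by Lemma 1(3). ∎

### 5.3 Computing the Invariants

**Theorem 2.** *Consider a belief program with a finite domain and a correct model, whose finite model has $n$ states. All fair policies have the same ideal $I$ of limit invariants. Moreover:*

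1. *Given $d\ge1$, a basis of the limit invariants of degree at most $d$ is computable in time polynomial in $(n+1)^d$ and the size of the finite model.*
2. *A finite generating set of $I$ is computable.*

*Proof.* Independence of the policy is Lemma 3.

(1) Multiplying monomials by powers of $\sum_qx_q$ turns a polynomial of degree at most $d$ into a homogeneous polynomial of degree $d$ with the same values on beliefs. The latter is a linear form in the tensor power $b^{\otimes d}$. Put
$$V=\mathrm{span}\{b^{\otimes d}:b\in K\},\qquad W=\mathrm{span}\{z^{\otimes d}:z\in L\}.$$
By Lemma 3, a polynomial is a limit invariant iff its linear form vanishes on $W$.

Write $\langle S\rangle$ for the smallest subspace that contains $S$ and is closed under all $M_e^{\otimes d}$. Then $V=\langle\nu^{\otimes d}\rangle$. We claim that
$$W=\sum_{\text{bundles }A}\big\langle\,V\cap\mathrm{row}(A^{\otimes d})\,\big\rangle.\tag{3}$$

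Let $\omega\in V\cap\mathrm{row}(A^{\otimes d})$ and take $E$ from Lemma 6. Since $AE=A$, we have $\omega=\omega E^{\otimes d}$. Since $E$ maps $K$ into multiples of limit beliefs, $VE^{\otimes d}\subseteq W$. Hence $\omega\in W$. As $L$ is stable, $W$ is closed under all $M_e^{\otimes d}$, and so it contains the right-hand side.

Conversely, let $z\in L$. By Lemma 5, there is a $z'\in\mathrm{Orb}(z)\cap\mathrm{row}(A)$ for some bundle $A$. Then $z'^{\otimes d}\in V\cap\mathrm{row}(A^{\otimes d})$. By recurrence, $z\in\mathrm{Orb}(z')$. So $z^{\otimes d}$ is a limit of multiples of the vectors $z'^{\otimes d}M_w^{\otimes d}$, and it belongs to the right-hand side. This proves (3).

To compute $\langle S\rangle$, start with a basis of the span of $S$ and add images under the $M_e^{\otimes d}$ as long as they are linearly independent. Only words of length at most $n^d$ occur, so all numbers have polynomial size. We compute each summand of (3) separately over the field $\mathbb Q(\rho)$ of its bundle. Expanding in the power basis of this field turns "the form vanishes on the summand" into rational linear equations in the polynomial's coefficients. Solving all these equations together gives the required basis.

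(2) Let $\hat K$ and $\hat L$ be the Zariski closures in $\mathbb C^Q$ of the sets of scalar multiples of elements of $K$ and $L$. Let $\mathcal S$ be the Zariski closure of the monoid generated by the $M_e$ and $2\,\mathrm{Id}$. It is computable by Fact 1, and it contains all scalar multiples of all $M_w$. Hence $\hat K=\mathrm{Zcl}(\nu\mathcal S)$. With row spaces now taken over $\mathbb C$, we claim that
$$\hat L=\mathrm{Zcl}\Big(\bigcup_{\text{bundles }A}\big(\hat K\cap\mathrm{row}(A)\big)\,\mathcal S\Big).\tag{4}$$

Lemma 6 gives $\hat KE\subseteq\hat L$, and $E$ fixes $\mathrm{row}(A)$ pointwise. So $\hat K\cap\mathrm{row}(A)\subseteq\hat L$. The matrices that map $\hat L$ into itself form a Zariski closed monoid containing the generators of $\mathcal S$. This proves "$\supseteq$".

For "$\subseteq$", each $z\in L$ is a Euclidean limit of points of $z'\mathcal S$, with $z'$ as in part (1). The right-hand side of (4) is closed under such limits and under scalar multiplication.

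Intersections, unions and closures of polynomial images of varieties are computable by elimination over the algebraic numbers (Cox, Little and O'Shea 2015). So (4) yields equations for $\hat L$ over a number field. By homogenization, a polynomial vanishes on $L$ iff it vanishes on $\hat L\cap\{\sum_qx_q=1\}$. Compute the radical ideal of this variety, and intersect it with $\mathbb Q[x]$ by eliminating a primitive element of the field. The result is $I$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2 and any fair policy, one can decide in time polynomial in the finite model whether, almost surely,*

1. *$B(\phi)$ tends to a given rational number;*
2. *the agent makes up its mind about $\phi$, that is, $B(\phi)B(\neg\phi)\to0$;*
3. *$\phi$ and $\psi$ become independent, that is, $B(\phi\land\psi)-B(\phi)B(\psi)\to0$;*
4. *$B(\phi)$ converges to some limit, which may depend on the run.*

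*It is also decidable whether the beliefs almost surely approach a fixed finite set, and the dimension of $\mathrm{Zcl}(L)$ is computable.*

*Proof.* Items 1–3 are invariants of degree at most 2. For item 4, identify $\phi$ with its indicator column. By Lemma 3(2), convergence holds iff no update of a limit belief changes $B(\phi)$. This says that the quadratic polynomial $(xM_e\phi)(x\mathbf 1)-(x\phi)(xM_e\mathbf 1)$ is in $I$ for every letter $e$. Finally, the proof of Theorem 2 computes $\mathrm{Zcl}(L)$, and $L$ is finite iff this variety has dimension 0. ∎

**Example 1.** For the robot of Table 1, the four positions form one component. No two distinct positions are siblings or mergeable, so $u$ can be empty and the pure beliefs are the point masses. There are two bundles, one for the even positions and one for the odd positions.

Sensing rescales the even positions against the odd ones, and moving rotates the belief. So $\hat K$ is the union of the rotations of the plane spanned by $(1,0,2,0)$ and $(0,3,0,4)$. By (4), $L$ consists of the eight rotations of
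$$\big(\tfrac13,0,\tfrac23,0\big)\quad\text{and}\quad\big(0,\tfrac37,0,\tfrac47\big).$$
This answers **P3**, and it shows that **P1** holds and **P2** fails. None of the eight beliefs is ever reached.

### 5.4 Rates and Incorrect Models

Limit invariants also give guarantees at finite times. These guarantees allow the real BAT to differ slightly from the believed one.

**Theorem 3.** *Under the assumptions of Theorem 2, given a rational $\varepsilon>0$, one can compute a rational $\theta\in(0,1)$ with the following properties.*

1. *For each $p\in I$ one can compute $C_p$ such that $\mathbb E^\sigma|p(b_t)|\le C_p\theta^t$ for all $t$ and all $\varepsilon$-fair $\sigma$.*
2. *Put $\eta=(1-\theta)/2$. Suppose that the agent runs an $\varepsilon$-fair policy in a world that has the believed SSAs, likelihoods at most $1+\eta$ times the believed ones, and an initial valuation of positive prior probability. Then $p(b_t)\to0$ almost surely for every $p\in I$.*

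*Proof.* (1) By Theorem 2(2), it suffices to treat finitely many generators and take the largest resulting $\theta$. Let $p\in I$ have degree at most $d$, and let $V$ and $W$ be as above. If $V=W$, then $p$ vanishes on $K$ and we are done. Otherwise choose reachable beliefs $\beta_1,\dots,\beta_m$ whose $d$-th tensor powers form a basis of $V/W$. Define
$$N(\omega)=\sum_i|\lambda_i|^{1/d}\qquad\text{for }\omega\in\sum_i\lambda_i\beta_i^{\otimes d}+W.$$
The function $N$ is continuous and subadditive, and $N(\lambda\omega)=|\lambda|^{1/d}N(\omega)$. So for an execution started at $b\in K$, the normalization of beliefs cancels:
$$\mathbb E^\sigma_b\,N(b_t^{\otimes d})=\sum_{|w|=t}\sigma[w]\;N(b^{\otimes d}M_w^{\otimes d}).\tag{5}$$

Let $g_t$ be the maximum of (5) over $b\in\{\beta_1,\dots,\beta_m\}$ and all $\varepsilon$-fair policies. It is computable by backward induction. Since $N(z^{\otimes d})=0$ for $z\in L$, Lemma 2 gives $g_t\to0$. We can therefore find $T\ge1$ with $g_T<1/2$.

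For any $b\in K$, expand $b^{\otimes d}$ in the chosen basis and apply subadditivity in (5). Beliefs $\beta_i$ at a node other than that of $b$ contribute zero. We obtain
$$\mathbb E^\sigma_b\,N(b_T^{\otimes d})\le g_T\,N(b^{\otimes d}).$$
Continuations of $\varepsilon$-fair policies are $\varepsilon$-fair, so the expectation of $N(b_t^{\otimes d})$ at least halves every $T$ steps. The linear form of $p$ vanishes on $W$, which gives
$$|p(b)|^{1/d}\le\max_i|p(\beta_i)|^{1/d}\;N(b^{\otimes d}).$$
On beliefs, $|p|$ is bounded by the sum of the absolute values of its coefficients. The claim follows for any rational $\theta\in[2^{-1/T},1)$.

(2) If the initial state is $q$, then the real probability of a history $w$ is at most $(1+\eta)^{|w|}\Pr^\sigma(w)/\nu(q)$. Since $(1+\eta)\theta<1$, the real expectation of $\sum_t|p(b_t)|$ is finite. ∎

Verification also remains decidable if the real initial valuation is known to lie in a proper subset $S_0$ of the prior's support. Add a constant hidden bit $\tau$ that records whether it does. The martingale $B(\tau)$ converges to the probability $Z$ of $\tau$ given the whole history. The event $F$ that $p(b_t)\not\to0$ depends only on the history, so $\Pr^\sigma(F\land\tau)=\mathbb E^\sigma[Z\mathbf 1_F]$. This is zero iff $B(\tau)\,p(b_t)\to0$ almost surely, which Theorem 2 decides in the extended model.

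## 6 Related Work

Our setting and the encoding used in Theorem 1 are due to Liu and Lakemeyer (2022). Their decidability result allows exact tests, infinite domains and arbitrary differences between the real and the believed BAT, but it bounds the horizon. Ours restricts these features and treats an infinite horizon. For partially observable Markov decision processes, reachability values cannot in general be approximated (Madani, Hanks and Condon 2003). Recent positive results restrict the dynamics, for example to posterior-deterministic models (Fijalkow et al. 2026). Theorem 2 allows all finite dynamics, and instead restricts the properties and the policies.

Polynomial invariants that hold *at every step* are well understood for affine programs with non-deterministic branching. Karr (1976) computed the linear ones, Müller-Olm and Seidl (2004) those of bounded degree, and Hrushovski et al. (2018) all of them. We use these methods to compute $V$ and $\hat K$ and to close sets under updates. They do not by themselves detect equations that hold only in the limit, such as **P1**. Our contribution is the passage to the limit, through the bundles and equations (3) and (4).

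The long-run behaviour of Bayesian filters has been studied since Blackwell (1957). Kaijser (1975) and Kochman and Reeds (2006) gave conditions under which the filter has a unique invariant measure. For finite irreducible chains, Chigansky and van Handel (2010) proved that uniqueness is equivalent both to forgetting the prior and to the presence of a rank-one matrix in the closed cone of update matrices. We take the use of this cone from that line of work, and our tracking estimate is a version of its equicontinuity arguments. Our results need neither irreducibility nor forgetting. In Example 1, the prior influences the beliefs forever.

Some individual limit properties were known to be decidable. Chen and Kiefer (2014) decide in polynomial time whether two hidden Markov models can be distinguished almost surely. Bertrand, Haddad and Lefaucheux (2016) use this for approximate fault diagnosis, and Darwin and Kiefer (2022) analyse the growth of the likelihood ratio. Distinguishability is the special case of Corollary 1(2) in which $\phi$ never changes. We know of no earlier procedure for arbitrary polynomials or for the ideal of limit invariants.

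The word in Lemma 4 is related to the minimal transition blocks of Allahbakhshi and Quas (2013). Its greedy construction adapts a technique used for unambiguous automata by Baier et al. (2023) and by Kiefer and Ryzhikov (2025).

## 7 Conclusion

We have shown that the polynomial equations which an agent's beliefs almost surely satisfy in the limit can all be computed, provided that the domain is finite, the model is correct and execution is fair. For fixed degree, this takes polynomial time in the explicit finite model. The equations are approached exponentially fast, and they tolerate small errors in the likelihoods. By Theorem 1, the corresponding questions about inequalities, positive probability, exact attainment and unfair execution are undecidable.

Two questions remain open. We have no complexity bound for computing the whole ideal, since we use Fact 1 as a black box. We also do not know whether limit invariants are decidable when the real likelihoods differ arbitrarily from the believed ones. In that case the tracking argument fails, and the answer can depend on comparing Lyapunov exponents of random matrix products.
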